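# Limits of Validated Variational Inference: Sharp Thresholds for Reparameterizing Multilevel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Huggins et al. (2020) validate a variational approximation by bounding its Rényi 2-divergence from the posterior, and they advise reparameterizing the model when the bound is large. We determine how much this advice can achieve for mean-field approximations of multilevel models with $J$ groups. In normal, logistic and Poisson models with weak between-group variation, the divergence grows at least linearly in $J$ for every mean-field approximation and every parameterization shared by the groups. The parameterization may be nonlinear, use auxiliary variables, and be tuned on the data. For the $J$-group version of the eight schools model, we find the exact threshold at every Rényi order. At order 2, linear growth is unavoidable if the between-school standard deviation is below about 2.29 standard errors, while above that value an explicit parameterization keeps the bound $O(1)$. The failure lies in the certificate, since mean-field approximations with bounded Kullback–Leibler divergence and bounded Wasserstein error exist on both sides of the threshold.

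## 1 Introduction

A post-hoc error bound is useful only if some available approximation makes it small. The workflow of Huggins et al. (2020) bounds the Rényi divergence $D_2(\pi\|\xi)$ between a posterior $\pi$ and an approximation $\xi$, which is mean-field by default. It then converts this bound into bounds on Wasserstein distance, means and variances. If the result is too large, the user changes the variational family or reparameterizes the model. Their main example is the eight schools model, where switching from the centered to the non-centered parameterization lowers the reported divergence bound from 14 to 1.6.

There are infinitely many ways to parameterize a multilevel model, so one might hope that some choice always works. In this paper, we show that this is false when the number of groups $J$ is large, and we locate the point of failure. We make three contributions.

First, we give a general criterion under which $D_\alpha(\pi\|\xi)\ge cJ$ for all mean-field $\xi$ and all shared parameterizations at once (Theorem 3.1). The criterion holds at every order $\alpha>1$ in standard random-effects models, provided the groups are similar enough (Corollary 3.2).

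Second, we show that the criterion is sharp for the schools model (Theorems 4.3 and 4.4). Let $\tau_0$ be the true between-school standard deviation, in units of the standard error. At order 2 our results are as follows.

| Parameterization | Prior on $\tau$ | Best mean-field certificate |
|---|---|---|
| centered | half-Cauchy | infinite for $J\ge3$ |
| non-centered | positive near $\tau_0$ | $\ge cJ$ for every $\tau_0$ |
| best shared | half-Cauchy | $\ge cJ$ below $\tau_0\approx2.29$, $O(1)$ above |
| best shared | confined near $\tau_0$ | $\ge cJ$ below $\tau_0=(\sqrt2-1)^{1/2}$, $O(1)$ above |

Third, we allow different groups to use different parameterizations. We show that the number of parameterizations needed is of order $1/\tau_0$ as $\tau_0\to0$ (Theorem 4.5).

Appendix A contains the proofs.

## 2 Preliminaries

**The certificate.** Fix $\alpha>1$, and put $\beta=\alpha-1$ and $q=\alpha/\beta$. The Rényi divergence is
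$$D_\alpha(P\|Q)=\frac1\beta\log\int\Big(\frac{dP}{dQ}\Big)^\alpha dQ,$$
and it is infinite unless $P\ll Q$. Let $M$ be the marginal likelihood. The evidence lower bound and the $\chi$ upper bound (Dieng et al., 2017) satisfy
$$\mathsf{ELBO}(\eta)=\log M-\mathrm{KL}(\eta\|\pi),\qquad \mathsf{CUBO}_\alpha(\xi)=\log M+D_\alpha(\pi\|\xi)/q.$$
The *certificate* of Huggins et al. is
$$H_\alpha(\xi,\eta)=q\{\mathsf{CUBO}_\alpha(\xi)-\mathsf{ELBO}(\eta)\}=D_\alpha(\pi\|\xi)+q\,\mathrm{KL}(\eta\|\pi).$$
Their workflow bounds the 2-Wasserstein distance $\mathcal W_2$ by a moment constant of $\xi$ times $(e^{H_2}-1)^{1/4}$.

**Multilevel models.** The hyperparameter $\phi=(\mu,\tau)$ has a proper prior $\pi_0$ on $\mathbb R\times(0,\infty)$. We take its support in $\mathbb R\times[0,\infty)$. Independently for $j=1,\dots,J$,
$$z_j\sim\gamma:=\mathcal N(0,1),\qquad \theta_j=\mu+\tau z_j,\qquad y_j\sim\ell(\cdot\mid\theta_j).$$
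For $\tau\ge0$, the marginal density of one observation and the conditional posterior of one effect are
$$m_\phi(y)=\int\ell(y\mid\mu+\tau z)\,\gamma(dz),\qquad \nu_{\phi,y}(dz)=\frac{\ell(y\mid\mu+\tau z)}{m_\phi(y)}\,\gamma(dz).$$
The data are i.i.d. copies of $Y\sim m_{\phi_0}$, where $\phi_0=(\mu_0,\tau_0)$ and $\tau_0>0$. We write $K(\phi)=\mathrm{KL}(m_{\phi_0}\|m_\phi)$.

Throughout, $y$ takes values in a Polish space, and $\ell$ is positive, bounded and jointly continuous. We also assume $\mathbb E\sup_{\phi\in B}|\log m_\phi(Y)|<\infty$ for compact $B\subset\mathbb R\times[0,\infty)$.

**Parameterizations.** A *parameterization* consists of distributions $\lambda_\phi$ on a standard Borel space and real functions $Z_\phi$ on that space, defined for $\tau>0$ and depending measurably on $\phi$, such that $Z_\phi\#\lambda_\phi=\gamma$. It rewrites the prior for a group as
$$u_j\sim\lambda_\phi,\qquad \theta_j=\mu+\tau Z_\phi(u_j).$$
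The centered ($u_j=\theta_j$) and non-centered ($u_j=z_j$) parameterizations are examples. So is every invertible $\phi$-dependent transformation of $\theta_j$. Since $Z_\phi$ need not be injective, auxiliary variables are also allowed.

A *scheme of size $L$* is a list of $L$ parameterizations together with an assignment of one of them to each group. Both the list and the assignment may depend on $J$ and on all the data. A *shared* parameterization is a scheme of size 1.

Given a scheme, $\pi$ denotes the posterior of $(\phi,u_1,\dots,u_J)$. A *mean-field* distribution is any product $\xi=\xi_0(d\phi)\prod_jQ_j(du_j)$, with no restriction on the factors. It is *fully factorized* if $\xi_0$ is also a product.

**Definition 2.1.** Fix a class of schemes.

- The order-$\alpha$ certificate is *at least linear* if there is $c>0$ such that, almost surely for all large $J$, we have $D_\alpha(\pi\|\xi)\ge cJ$ for every scheme in the class and every mean-field $\xi$.
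- It is *bounded* if, almost surely, there are schemes in the class and fully factorized $\xi,\eta$ with $H_\alpha(\xi,\eta)=O(1)$ as $J\to\infty$.

### 2.1 Previous work on validation and reparameterization

**Divergence bounds and diagnostics.** Bobkov and Ding (2015), Liu (2020) and Bobkov and Duggal (2025) give other conversions of Rényi divergence into Wasserstein distance. Our results concern the input to any such conversion. Yao et al. (2018) compare the two standard parameterizations of the eight schools model numerically, and Xu (2026) reports that their effect on evidence bounds grows with $J$. Dhaka et al. (2021) document the deterioration of importance weights with dimension. Chatterjee and Diaconis (2018) show that the variance of the weights can greatly overstate the difficulty of importance sampling.

**Parameterizations.** Choosing a parameterization to reduce missing information is a classical idea (Meng and van Dyk, 1997; Papaspiliopoulos et al., 2007). Tan and Nott (2013), Gorinova et al. (2020) and Tan (2021) apply it to variational inference.

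The closest rigorous results we know concern variance underestimation by the ELBO optimizer. Han and Yang (2019) describe it through the complete-data information. Goplerud et al. (2023) prove that it can be severe in mixed models, with the factor for the variance components held fixed. Both work in a given parameterization. We know of no earlier lower bound on the certificate that holds over all parameterizations.

## 3 Lower bounds via comparison of conditional posteriors

A mean-field approximation must use one factor $Q_j$ for all values of $\phi$. A parameterization helps by making the conditional posteriors at different values of $\phi$ look alike. To measure how far this is possible, define
$$\Delta^L_\alpha(\phi)=\inf_{T_1,\dots,T_L}\ \mathbb E\min_{l\le L}D_\alpha\big(\nu_{\phi,Y}T_l\,\big\|\,\nu_{\phi_0,Y}\big).$$
The infimum is over Markov kernels on $\mathbb R$ that do not depend on $Y$. This quantity is a Rényi analogue of the deficiency of Le Cam (1964), with the observation playing the role of the parameter.

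**Theorem 3.1.** *Let $\phi_0$ and $\phi$ belong to the support of $\pi_0$. If*
$$\Delta^L_\alpha(\phi)>qK(\phi),$$
*then the order-$\alpha$ certificate is at least linear for schemes of size $L$. For the non-centered parameterization alone, it suffices that $\mathbb E D_\alpha(\nu_{\phi,Y}\|\nu_{\phi_0,Y})>qK(\phi)$.*

The natural comparison point is complete pooling, $\phi=(\mu_0,0)$. There the conditional posterior does not depend on $y$, and no kernel can restore that dependence. The resulting cost is at least of order $\tau_0^2$, whereas $K(\mu_0,0)=o(\tau_0^2)$.

**Corollary 3.2 (Weak heterogeneity).** *Let $\pi_0$ have full support. Suppose each $\ell(y\mid\cdot)$ is differentiable at $\mu_0$, with score $S(y)$ and Fisher information $I<\infty$. Suppose also that*
$$t^{-2}\,\mathrm{KL}\{\ell(\cdot\mid\mu_0+t)\,\|\,\ell(\cdot\mid\mu_0)\}$$
*is at most $Ce^{C|t|}$ and tends to $I/2$ as $t\to0$. If the law of $S$ under $\ell(\cdot\mid\mu_0)$ is not carried by $L$ points, then for all sufficiently small $\tau_0$ the order-$\alpha$ certificate is at least linear for schemes of size $L$.*

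*The assumptions on $\ell$ hold for normal and log-link Poisson likelihoods with any $L$, and for logit-link binomial likelihoods with at least $L$ trials.*

**Remark 3.3.** Linear growth at order 2 makes the factor $(e^{H_2}-1)^{1/4}$ exponential in $J$. A better conversion to Wasserstein distance would not give vanishing per-group errors either. Indeed, shifting each of $J$ unit-variance Gaussian factors by the constant $(2c/\alpha)^{1/2}$ produces a divergence of exactly $cJ$.

## 4 Case study: the schools model

Now let $\ell(\cdot\mid\theta)=\mathcal N(\theta,1)$, so that all schools have the same standard error, and write $A=\tau_0^2$. We call a prior *regular* if $\mu$ and $\tau$ are independent, with positive continuous densities on $\mathbb R$ and $(0,\infty)$. The normal and half-Cauchy prior used by Huggins et al. is regular.

**Accurate approximations always exist.** We first check that there is something to certify.

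**Proposition 4.1.** *Take a regular prior, any $A>0$, and the non-centered parameterization. Almost surely there are fully factorized $\eta$ such that $\mathrm{KL}(\eta\|\pi)=O(1)$ and the laws of $(z_1,\dots,z_J)$ under $\eta$ and $\pi$ are at $\mathcal W_2$-distance $O(1)$.*

In particular, the posterior means of the $z_j$ are recovered with root-mean-square error $O(J^{-1/2})$.

**Both standard parameterizations fail.** The centered parameterization fails because of the familiar funnel. The non-centered one fails even if the prior is confined to an arbitrarily small neighborhood of the truth.

**Proposition 4.2.**

*(a) Suppose the prior is regular and $\liminf_{\epsilon\to0}\pi_0(\tau\le\epsilon)/\epsilon>0$. If $J>q$, then in the centered parameterization $D_\alpha(\pi\|\xi)=\infty$ for every data set and every mean-field $\xi$. This also holds with unequal standard errors.*

*(b) Suppose the support of the prior contains a neighborhood of $\phi_0$. For every $A>0$, the order-2 certificate is at least linear in the non-centered parameterization.*

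Thus the value 14 reported for the centered eight schools model estimates an infinite quantity. This agrees with the warning that the authors obtain from their $\hat k$ diagnostic.

**A sharp threshold over all shared parameterizations.** Define
$$\psi(x)=x-\log(1+x),\qquad \Psi(s)=-\log s-\frac1{2\beta}\log(\alpha-\beta s^2),$$
$$F_\alpha(A)=\min_{0<s\le1}\Big\{\frac{qA}{2(q-s^2)}+\Psi(s)\Big\}-\frac q2\psi(A).$$

**Theorem 4.3.** *The function $F_\alpha$ has a unique positive zero $A_\alpha$. For every regular prior, the order-$\alpha$ certificate for shared parameterizations is*

*(a) at least linear if $A<A_\alpha$;*

*(b) bounded if $A>A_\alpha$.*

*Moreover, $5.21<A_2<5.25$, and $A_\alpha\sim2(\alpha-1)$ as $\alpha\searrow1$.*

Part (b) uses an affine parameterization and Gaussian group factors. So nonlinear maps, auxiliary variables and heavier tails do not move the threshold. Lowering the order does move it, but for small $\tau_0$ the order must come down to about $1+\tau_0^2/2$.

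**Narrow priors give a second threshold.** The proof of Theorem 4.3(a) uses values of $\tau$ near zero, which have exponentially small posterior mass. Excluding such values through the prior helps only down to a second threshold.

**Theorem 4.4.** *Consider shared parameterizations.*

*(a) If $A<\sqrt\alpha-1$, the order-$\alpha$ certificate is at least linear for every prior whose support contains a neighborhood of $\phi_0$.*

*(b) If $A>\sqrt\alpha-1$, there is $\delta>0$ such that it is bounded for every regular prior conditioned on $|\tau-\tau_0|\le\delta$.*

**Mixing parameterizations.** With $L=J$, each $\theta_j$ can be standardized by its own conditional posterior, as in Tan (2021). This makes the $u_j$ independent of $\phi$, so some restriction on $L$ is necessary for a lower bound. Our last result determines the order of magnitude at which $L$ becomes sufficient. For $R\sim\mathcal N(0,1)$, let
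$$\delta_L=\min_{c_1,\dots,c_L}\mathbb E\min_l(R-c_l)^2.$$

**Theorem 4.5.** *For a regular prior and schemes of size $L$, the order-$\alpha$ certificate is at least linear if $\psi(A)/A<\beta\delta_L/\alpha$, and bounded if $\psi(A)/A>\beta\delta_L$.*

The quantization error satisfies $\delta_L\asymp L^{-2}$ (Graf and Luschgy, 2000), and $\psi(A)/A\sim A/2$ as $A\to0$. Hence, for fixed $\alpha$, the smallest $L$ with a bounded certificate is of order $1/\tau_0$.

## 5 Conclusion

For mean-field approximations of weakly heterogeneous multilevel models, no shared reparameterization lets the workflow of Huggins et al. scale to many groups. In the schools model, a bounded certificate requires a lower Rényi order or transformations adapted to individual observations, and our results quantify both options.

The results have several limits. They are asymptotic, so they do not contradict the non-centered results reported for $J=8$. The constant $c$ comes from a compactness argument and is not explicit, and a bounded certificate need not be numerically small. We do not treat the critical values of $A$ or variational families that are not mean-field.

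## A Proofs

We use the following facts from van Erven and Harremoës (2014, Theorems 3, 9, 19, 30 and 31). We have $D_\alpha\ge\mathrm{KL}\ge2\,\mathrm{TV}^2$. Both divergences decrease under Markov kernels, and on a Polish space they are jointly lower semicontinuous for weak convergence. Whenever $\mathrm{KL}(P'\|P)<\infty$,
$$D_\alpha(P\|Q)\ge\mathrm{KL}(P'\|Q)-q\,\mathrm{KL}(P'\|P).\tag{1}$$
The Donsker–Varadhan inequality, applied to linear functions, gives
$$\mathrm{KL}\{P\|\mathcal N(m,1)\}\ge\tfrac12\{\operatorname{mean}(P)-m\}^2.\tag{2}$$
Finally, we use Gaussian reverse hypercontractivity (Borell, 1982). If $(R,U)$ is jointly Gaussian with correlation $\rho$, and $0<p<1$ satisfies $\rho^2\le1-p$, then for every measurable $h\ge0$,
$$\mathbb E\log\mathbb E\{h(U)\mid R\}\ge p^{-1}\log\mathbb E\,h(U)^p.\tag{3}$$

### A.1 Proof of Theorem 3.1

Let $\bar\pi$ be the marginal posterior of $\phi$, which does not depend on the scheme. Given $\phi$ and the data, the $u_j$ are independent with laws
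$$P_{\phi,j}(du)=\lambda_\phi(du)\,\ell\{y_j\mid\mu+\tau Z_\phi(u)\}/m_\phi(y_j),$$
where $(\lambda,Z)$ is the parameterization assigned to group $j$. For mean-field $\xi$ with $\bar\pi\ll\xi_0$, Tonelli's theorem gives
$$e^{\beta D_\alpha(\pi\|\xi)}=\int\Big(\frac{d\bar\pi}{d\xi_0}\Big)^\alpha\exp\Big\{\beta\sum_jD_\alpha(P_{\phi,j}\|Q_j)\Big\}\,\xi_0(d\phi).\tag{4}$$
This is the decomposition behind the identity of Sibson (1969). By Jensen's inequality, $\int_B(d\bar\pi/d\xi_0)^\alpha d\xi_0\ge\bar\pi(B)^\alpha$. Hence, for every Borel set $B$ with $\bar\pi(B)>0$,
$$\inf_{\phi\in B}\sum_jD_\alpha(P_{\phi,j}\|Q_j)\le D_\alpha(\pi\|\xi)-q\log\bar\pi(B).\tag{5}$$
This inequality is trivial if $\bar\pi\not\ll\xi_0$.

Let $B_\epsilon(\phi')$ be the open $\epsilon$-ball about $\phi'$, intersected with $\{\tau>0\}$. The next lemma is a standard argument in the style of Schwartz (1965).

**Lemma A.1.** *If $\phi'$ is in the support of $\pi_0$ and $\epsilon>0$, then almost surely $\bar\pi\{B_\epsilon(\phi')\}\ge e^{-J\{K(\phi')+\epsilon\}}$ for all large $J$.*

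*Proof.* The normalizer $\int\prod_j(m_\phi/m_{\phi_0})(y_j)\,\pi_0(d\phi)$ has mean 1. By Markov's inequality and Borel–Cantelli, it is eventually at most $J^2$. By dominated convergence, there is $\delta<\epsilon$ with
$$\mathbb E\inf_{\phi\in B_\delta(\phi')}\log(m_\phi/m_{\phi_0})(Y)>-K(\phi')-\epsilon/2.$$
Since $\pi_0\{B_\delta(\phi')\}>0$, the strong law completes the proof. ∎

**Reduction to a deterministic claim.** We claim that there is an integer $n$ such that $D_\alpha(\pi\|\xi)\ge J/n$ for every $J$, every scheme of size $L$ and every mean-field $\xi$, whenever the data satisfy both of the following conditions.

1. Their empirical law is within $1/n$ of $m_{\phi_0}$ in the Prokhorov metric.
2. $\bar\pi\{B_{1/n}(\phi')\}\ge e^{-J\{K(\phi')+1/n\}}$ for $\phi'=\phi$ and for $\phi'=\phi_0$.

Almost surely both conditions hold for all large $J$, so the claim implies the theorem.

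Suppose the claim fails, and take a counterexample for each $n$. We suppress the dependence of $J$, the data, the scheme and $\xi$ on $n$. By (5), there are points $\phi_n\to\phi$ and $\phi_n'\to\phi_0$ with
$$\frac1J\sum_jD_\alpha(P_{\phi_n,j}\|Q_j)\le qK(\phi)+\frac{q+1}n,\qquad \frac1J\sum_jD_\alpha(P_{\phi_n',j}\|Q_j)\le\frac{q+1}n.\tag{6}$$

**Eliminating the parameterization.** For the $l$th parameterization, define a kernel $T_{n,l}$ on $\mathbb R$ as follows. Given $z$, draw $u$ from $\lambda_{\phi_n}$ conditioned on $Z_{\phi_n}(u)=z$, and output $Z_{\phi_n'}(u)$.

Let group $j$ use this parameterization. The density $dP_{\phi_n,j}/d\lambda_{\phi_n}$ depends on $u$ only through $Z_{\phi_n}(u)$, and likewise for $\phi_n'$. Therefore
$$Z_{\phi_n'}\#P_{\phi_n,j}=\nu_{\phi_n,y_j}T_{n,l},\qquad Z_{\phi_n'}\#P_{\phi_n',j}=\nu_{\phi_n',y_j}.$$
Choose $j$ uniformly at random, and set $Y_n=y_j$ and $\tilde Q_n=Z_{\phi_n'}\#Q_j$. Data processing and (6) give
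$$\mathbb E\min_lD_\alpha(\nu_{\phi_n,Y_n}T_{n,l}\|\tilde Q_n)\le qK(\phi)+o(1),\qquad \mathbb E\,\mathrm{TV}(\nu_{\phi_n',Y_n},\tilde Q_n)^2\to0.\tag{7}$$

**Passing to the limit.** Let $\bar{\mathbb R}=[-\infty,\infty]$. The measures $\gamma(dz)T_{n,l}(z,dz')$ are tight on $\mathbb R\times\bar{\mathbb R}$. Along a subsequence they converge, for every $l$, to measures $\gamma(dz)T_l(z,dz')$.

The density $d\nu_{\phi,y}/d\gamma$ is bounded and continuous in $z$. It is also continuous in $(\phi,y)$ as an element of $L^1(\gamma)$. It follows that
$$y_n\to y\quad\Longrightarrow\quad\nu_{\phi_n,y_n}T_{n,l}\to\nu_{\phi,y}T_l\ \text{ weakly on }\bar{\mathbb R}.$$

By condition 1 and the second part of (7), the pair $(Y_n,\tilde Q_n)$ converges in law to $(Y,\nu_{\phi_0,Y})$. Here distributions on $\bar{\mathbb R}$ carry the weak topology. By Skorokhod's representation theorem, we may take this convergence to be almost sure. Lower semicontinuity, Fatou's lemma and the first part of (7) now yield
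$$\mathbb E\min_lD_\alpha(\nu_{\phi,Y}T_l\|\nu_{\phi_0,Y})\le qK(\phi).$$

A kernel that sends positive $\gamma$-mass to $\pm\infty$ has infinite divergence for every $y$. It can therefore be replaced by a kernel on $\mathbb R$ without increasing the minimum. Thus $\Delta^L_\alpha(\phi)\le qK(\phi)$, a contradiction.

For the non-centered parameterization, every $T_{n,1}$ is the identity, and so is the limit. This proves the last assertion. ∎

### A.2 Proof of Corollary 3.2

Take $\phi=(\mu_0,0)$, and write $\mathbb E_0$ for expectation under $\ell(\cdot\mid\mu_0)$. Boundedness and differentiability give $|\ell(y\mid\mu_0+t)-\ell(y\mid\mu_0)|\le C_y|t|$. By dominated convergence, for each $y$, as $\tau_0\to0$,
$$m_{\phi_0}(y)\to\ell(y\mid\mu_0),\qquad\frac{\operatorname{mean}(\nu_{\phi_0,y})}{\tau_0}\to S(y),\qquad\frac{\nu_{\phi_0,y}(z>0)-\frac12}{\tau_0}\to\frac{S(y)}{\sqrt{2\pi}}.$$

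Apply the chain rule to the divergence of the law of $(z,Y)$ from $\gamma\otimes\ell(\cdot\mid\mu_0)$. This gives
$$K(\phi)=\int\mathrm{KL}\{\ell(\cdot\mid\mu_0+\tau_0z)\|\ell(\cdot\mid\mu_0)\}\,\gamma(dz)-\mathbb E\,\mathrm{KL}(\nu_{\phi_0,Y}\|\gamma).$$
The first term is $\{I/2+o(1)\}\tau_0^2$ by dominated convergence. The second is at least $\{I/2-o(1)\}\tau_0^2$ by (2) and Fatou's lemma. So $K(\phi)=o(\tau_0^2)$.

Since $\nu_{\phi,y}=\gamma$ for all $y$, Pinsker's inequality gives
$$\frac{\Delta^L_\alpha(\phi)}{\tau_0^2}\ge2\inf_{c_1,\dots,c_L}\mathbb E\min_l\Big\{c_l-\frac{\nu_{\phi_0,Y}(z>0)-\frac12}{\tau_0}\Big\}^2.$$
Suppose the right side tends to zero along a sequence $\tau_0\to0$. Pass to a subsequence on which nearly optimal points $c_l$ converge in $\bar{\mathbb R}$. By Fatou's lemma, the limits satisfy $\mathbb E_0\min_l(c_l-S/\sqrt{2\pi})^2=0$, contrary to the hypothesis on $S$. Hence $\liminf\Delta^L_\alpha(\phi)/\tau_0^2>0$, and Theorem 3.1 applies for small $\tau_0$.

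In the three examples, $\ell(y\mid\theta)\propto e^{\theta y-b(\theta)}$ with $0<b''(\theta)\le e^{|\theta|}$. The score is $y-b'(\mu_0)$, and the divergence in the hypothesis equals $\int_0^tr\,b''(\mu_0+r)\,dr$. Finally, $m_\phi(y)\ge\gamma([-1,1])\min_{|\theta-\mu|\le\tau}\ell(y\mid\theta)$. So on compact sets of $\phi$ we have $|\log m_\phi(y)|\le C(1+y^2)$, which is integrable. ∎

### A.3 Calculations for the schools model

Put $w=\tau^2/(1+\tau^2)$, so that
$$\nu_{\phi,y}=\mathcal N\big(\sqrt{w(1-w)}\,(y-\mu),\,1-w\big).$$
For $R\sim\mathcal N(0,1)$ and $0<s^2<q$, the Gaussian formula for Rényi divergence gives
$$g_t(a,s):=\mathbb E\,D_\alpha\{\mathcal N(saR,s^2)\|\mathcal N(tR,1)\}=\frac{q(t-sa)^2}{2(q-s^2)}+\Psi(s).\tag{8}$$
The divergence is infinite when $s^2\ge q$. Since $\Psi'(s)=q(s^2-1)/\{s(q-s^2)\}$, the function $\Psi$ decreases on $(0,1]$, and $\Psi(s)=\alpha(s-1)^2+O(|s-1|^3)$.

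**Quantities for the lower bounds.** Let $\phi=(\mu_0,\tau)$, $a=\sqrt{w(1+A)}$ and $R=(Y-\mu_0)/\sqrt{1+A}$. Rescale both conditional posteriors to unit variance, and absorb the rescalings into the kernels. We obtain
$$K(\phi)=\tfrac12\psi(A-a^2),\qquad\Delta_\alpha^L(\phi)=\inf_{T_1,\dots,T_L}\mathbb E\min_lD_\alpha\{\mathcal N(aR,1)T_l\|\mathcal N(\tau_0R,1)\}.\tag{9}$$

**Quantities for the upper bounds.** Here the prior may be any product whose density is positive and continuous near $\phi_0$. All statements hold almost surely for large $J$, with constants independent of $J$.

Let $\bar y$ be the sample mean and $V=J^{-1}\sum_j(y_j-\bar y)^2$. Define
$$\hat A=\hat\tau^2=V-1,\qquad\hat\phi=(\bar y,\hat\tau),\qquad r_j=\frac{y_j-\bar y}{\sqrt V},\qquad a=\sqrt{wV},\qquad x=\hat A-a^2.$$
In the upper bounds, $a$ always denotes this sample version. We have $\hat\phi\to\phi_0$ and $J^{-1}\sum_jr_j^2=1$, and $a=\hat\tau$ when $\tau=\hat\tau$. The marginal posterior is
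$$\bar\pi=N^{-1}e^{-J\kappa}\pi_0,\qquad\kappa(\phi)=\tfrac12\{\psi(x)+(1-w)(\mu-\bar y)^2\},$$
where $N$ is the normalizer.

Since $\psi(x)/x^2=\int_0^1t(1+tx)^{-1}dt$ decreases in $x$, the ratio
$$\frac{\psi(x)}{(a-\hat\tau)^2}=(a+\hat\tau)^2\,\frac{\psi(x)}{x^2}\quad\text{is increasing in }a\in[0,\sqrt V).\tag{10}$$

The function $x$ decreases in $\tau$, and it vanishes at $\hat\tau$ with derivative bounded away from zero. Hence, for small fixed $\delta$, we have $\kappa(\phi)\le C|\phi-\hat\phi|^2$ when $|\phi-\hat\phi|\le\delta$. For the same reason, for all $\phi$,
$$\kappa(\phi)\ge\kappa_0(\phi):=c\min\{(\mu-\bar y)^2,\delta^2\}+c\min\{(\tau-\hat\tau)^2,\delta^2\}.$$
Let $\eta_0$ be uniform on the square $B$ of side $J^{-1/2}$ centered at $\hat\phi$. For each fixed $\epsilon>0$, these bounds give
$$N\asymp J^{-1},\qquad\int e^{-\epsilon J\kappa_0}d\pi_0=O(J^{-1}),\qquad\sup_BJ\kappa=O(1),\qquad\mathrm{KL}(\eta_0\|\bar\pi)=O(1).\tag{11}$$

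**Lemma A.2.** *Suppose the $P_{\phi,j}$ are univariate Gaussian. Suppose also that, for a fixed $\epsilon>0$ and $\pi_0$-almost every $\phi$,*
$$\frac1J\sum_jD_\alpha(P_{\phi,j}\|P_{\hat\phi,j})\le(1-\epsilon)\frac q2\psi(x).\tag{12}$$
*Then the certificate is bounded.*

*Proof.* Let $\Omega=\int e^{-\epsilon J\kappa_0}d\pi_0$ and $\xi_0=\Omega^{-1}e^{-\epsilon J\kappa_0}\pi_0$, which is a product measure. Put
$$\xi=\xi_0\otimes\prod_jP_{\hat\phi,j},\qquad\eta=\eta_0\otimes\prod_jP_{\hat\phi,j}.$$
Since $\psi(x)\le2\kappa$ and $\beta q=\alpha$, the integrand in (4) is at most
$$\big\{(\Omega/N)\,e^{-J\kappa+\epsilon J\kappa_0+(1-\epsilon)J\kappa}\big\}^\alpha\le(\Omega/N)^\alpha.$$
Thus $D_\alpha(\pi\|\xi)\le q\log(\Omega/N)=O(1)$ by (11).

On $B$, (11) and (12) give $\sum_j\mathrm{KL}(P_{\phi,j}\|P_{\hat\phi,j})=O(1)$. This confines all the variance ratios to a compact subset of $(0,\infty)$. On such a set, the two directions of KL divergence between univariate Gaussians agree up to a constant factor. Therefore
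$$\mathrm{KL}(\eta\|\pi)=\mathrm{KL}(\eta_0\|\bar\pi)+\int\sum_j\mathrm{KL}(P_{\hat\phi,j}\|P_{\phi,j})\,d\eta_0=O(1).\tag{13}$$
∎

We will apply the lemma to the shared affine parameterization
$$u_j=s(a)\,\frac{\theta_j-\mu-w(\bar y-\mu)}{\sqrt w},\tag{14}$$
where $s$ is a positive function with $s(\hat\tau)=1$. Here $P_{\phi,j}=\mathcal N(sar_j,s^2)$, so the left side of (12) is exactly $g_{\hat\tau}(a,s(a))$.

### A.4 Proofs of Propositions 4.1 and 4.2

For Proposition 4.1, take $\eta=\eta_0\otimes\prod_j\nu_{\hat\phi,y_j}$. Write $b=\sqrt{w(1-w)}$, and use hats for values at $\hat\phi$. Then
$$\frac1J\sum_j\mathcal W_2^2(\nu_{\phi,y_j},\nu_{\hat\phi,y_j})=b^2(\mu-\bar y)^2+V(b-\hat b)^2+\big(\sqrt{1-w}-\sqrt{1-\hat w}\big)^2.$$
The first term is at most $2\kappa$. Since $\hat w$ stays away from 0 and 1, the other two are at most $C(w-\hat w)^2=Cx^2/V^2$. Also $x^2\le2V\psi(x)$, because $x\le V-1$. So the display is at most $C\kappa(\phi)$ for every $\phi$.

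On $B$ the variances stay away from zero, so each $\mathrm{KL}(\nu_{\hat\phi,y_j}\|\nu_{\phi,y_j})$ is at most a constant times the corresponding $\mathcal W_2^2$. The chain rule in (13) then gives $\mathrm{KL}(\eta\|\pi)=O(1)$. Coupling the effects conditionally on $\phi\sim\bar\pi$ bounds the squared distance between their laws by
$$C\int J\kappa\,d\bar\pi\le\frac{2C}N\int e^{-J\kappa/2}d\pi_0=O(1).$$

For Proposition 4.2(a), recall that the distribution function of each $Q_j$ has a finite derivative almost everywhere. So there are a bounded Borel set $G$ of positive Lebesgue measure and a constant $C$ such that $Q_j([\mu-\epsilon,\mu+\epsilon])\le C\epsilon$ for all $j$, all $\mu\in G$ and all $\epsilon>0$. The event
$$E=\{\mu\in G,\ \max_j|\theta_j-\mu|\le\epsilon\}$$
therefore has $\xi(E)\le(C\epsilon)^J$. Its prior probability is at least $\pi_0(\mu\in G)\,\pi_0(\tau\le\epsilon)\,\gamma([-1,1])^J$. The likelihood is bounded below on $E$, uniformly in $\epsilon\le1$, so $\pi(E)\ge c\epsilon$ for small $\epsilon$. By data processing,
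$$e^{\beta D_\alpha(\pi\|\xi)}\ge\pi(E)^\alpha\xi(E)^{-\beta}\ge c'\epsilon^{\alpha-J\beta}.$$
Since $J>q$, this diverges as $\epsilon\to0$.

For Proposition 4.2(b), take $\phi=(\mu_0,\tau)$ in the support with $\tau<\tau_0$. The ratio of the variances of $\nu_{\phi,y}$ and $\nu_{\phi_0,y}$ is $1+x$, where $x=(1+A)/(1+\tau^2)-1>0$. If $x\ge1$, their 2-divergence is infinite. Otherwise, (8) gives
$$\mathbb E D_2(\nu_{\phi,Y}\|\nu_{\phi_0,Y})\ge-\tfrac12\log(1-x^2)>\tfrac12x^2>\psi(x)=2K(\phi).$$
In either case Theorem 3.1 applies. ∎

### A.5 Proof of Theorem 4.3

**The function $F_\alpha$.** Let $G(A)$ be the minimum in the definition of $F_\alpha$. As a minimum of affine functions, $G$ is concave. So $F_\alpha$ is strictly concave, with $F_\alpha(0)=0$.

Since $G(A)\ge A/2$ and $\psi(A)\le A^2/2$, the function $F_\alpha$ is positive for small $A>0$. Fixing any $s\le1$ with $q-s^2>1$ shows that $F_\alpha(A)\to-\infty$ as $A\to\infty$. Hence $F_\alpha$ has a unique positive zero, and it is positive before this zero and negative after it.

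Taking $s=1$ gives $G(A)\le\alpha A/2$. Together with $G(A)\ge A/2$, this yields $\beta/\alpha\le\psi(A_\alpha)/A_\alpha\le\beta$. It follows that $A_\alpha\sim2\beta$ as $\beta\to0$.

For $A>0$, the minimizer $s_*$ lies in $(0,1)$. Differentiating shows that $v=s_*^2$ satisfies
$$Av=(1-v)(q-v).\tag{15}$$
For $\alpha=2$, substitution gives
$$F_2=-\frac{(1-v)^2}v-\frac12\log\{v(2-v)\}+\log\frac{1+(1-v)^2}v.$$
To three decimal places, this equals $-0.004$ at $v=0.25$, where $A=5.25$. It equals $0.004$ at $v=0.251$, where $A>5.21$.

**Part (a).** Take $\phi=(\mu_0,0)$. By (9), $K(\phi)=\psi(A)/2$ and
$$\Delta^1_\alpha(\phi)=\inf_P\mathbb E D_\alpha(P\|Q_R),\qquad Q_r:=\mathcal N(\tau_0r,1),$$
where $P$ ranges over all distributions on $\mathbb R$. We show that $P_*=\mathcal N(0,v)$ attains the infimum.

We may assume $P=fP_*$, since otherwise the divergence is infinite. Put $d=\alpha-\beta v\in(1,\alpha)$. Given $R=r$, let $U$ have density proportional to $P_*^\alpha Q_r^{-\beta}$, where we identify the Gaussians with their densities. Completing the square gives
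$$U\mid R=r\ \sim\ \mathcal N(-\beta\tau_0vr/d,\ v/d).$$
By construction,
$$D_\alpha(P\|Q_r)=D_\alpha(P_*\|Q_r)+\beta^{-1}\log\mathbb E\{f(U)^\alpha\mid R=r\}.\tag{16}$$

Equation (15) is equivalent to $\beta^2Av=d(d-1)$. Therefore
$$\operatorname{Var}U=\frac vd+\frac{\beta^2Av^2}{d^2}=v,\qquad\operatorname{corr}(R,U)^2=1-\frac1d<1-\frac1\alpha.$$
In particular $U\sim P_*$, so $\mathbb Ef(U)=1$. Applying (3) with $h=f^\alpha$ and $p=1/\alpha$ shows that the last term of (16) has nonnegative expectation.

Thus $\Delta_\alpha^1(\phi)=g_{\tau_0}(0,s_*)=G(A)$, and
$$\Delta_\alpha^1(\phi)-qK(\phi)=F_\alpha(A)>0.$$
Theorem 3.1 completes the proof of (a).

**Part (b).** Now let $s_*$ be the minimizer for $\hat A$. Use (14) with
$$s(a)=\min\{1,\ \max(s_*,\,qa/\hat\tau)\},$$
which satisfies $s(\hat\tau)=1$. Expanding both sides verifies the identity
$$\frac{q(\hat\tau-sa)^2}{q-s^2}=\hat A-qa^2+\frac{(s\hat\tau-qa)^2}{q-s^2}.$$
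It gives
$$2g_{\hat\tau}(a,s)-q\psi(x)=-(q-1)\hat A+q\log(1+\hat A-a^2)+\frac{(s\hat\tau-qa)^2}{q-s^2}+2\Psi(s).\tag{17}$$
At $a=0$ and $s=s_*$, this equals $2F_\alpha(\hat A)$.

First suppose $0\le a\le\hat\tau/q$ and $s=s(a)$. Then no term on the right of (17) exceeds its value at $a=0$:

- The logarithm decreases in $a$.
- The fraction decreases while $qa\le s_*\hat\tau$, and it vanishes afterward.
- $\Psi(s)\le\Psi(s_*)$, because $s_*\le s\le1$.

Set $\epsilon_J=-2F_\alpha(\hat A)/\{q\psi(\hat A)\}$. It converges to a positive limit because $A>A_\alpha$. Since $\psi(x)\le\psi(\hat A)$ on this range,
$$g_{\hat\tau}(a,s(a))\le\frac q2\psi(x)+F_\alpha(\hat A)\le(1-\epsilon_J)\frac q2\psi(x).$$

For $a\ge\hat\tau/q$, we have $s(a)=1$ and $g_{\hat\tau}(a,1)=\alpha(a-\hat\tau)^2/2$. By (10), the bound $g_{\hat\tau}\le(1-\epsilon_J)q\psi(x)/2$ at $a=\hat\tau/q$ extends to all larger $a$. So (12) holds for every $\phi$, and Lemma A.2 applies. ∎

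### A.6 Proof of Theorem 4.4

Define
$$k(b,a)=\min_{s>0}\mathbb E\,\mathrm{KL}\{\mathcal N(sbR,s^2)\|\mathcal N(aR,1)\}=\min_{s>0}\Big\{\frac{(sb-a)^2+s^2-1}2-\log s\Big\}.$$
The next lemma shows that rescaling is the best way to imitate a stronger signal.

**Lemma A.3.** *If $0<b\le\tau_0$, then for every kernel $T$,*
$$\mathbb E\,\mathrm{KL}\{\mathcal N(bR,1)T\|\mathcal N(\tau_0R,1)\}\ge k(b,\tau_0).$$

*Proof.* Let $X\mid R\sim\mathcal N(bR,1)$ and $U\mid X,R\sim T(X,\cdot)$. We may assume the left side is finite. Then $U$ has a conditional density given $R$, and $\mathbb EU^2<\infty$ by the Donsker–Varadhan inequality.

Put $t=\mathbb E(UR)$ and $s^2=\mathbb E(U-tR)^2>0$. Since $U$ and $R$ are independent given $X$, Cauchy–Schwarz gives
$$t^2=\big[\mathbb E\{U\,\mathbb E(R\mid X)\}\big]^2\le(t^2+s^2)\frac{b^2}{1+b^2}.$$
Hence $t\le bs$. The conditional differential entropy of $U$ given $R$ is at most $\frac12\log(2\pi es^2)$. So the left side of the lemma is at least
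$$\tfrac12\{(t-\tau_0)^2+s^2-1\}-\log s.$$
This function is convex in $(s,t)$. Its minimizer is $(1,\tau_0)$, where $t\ge bs$. The segment from our point to the minimizer therefore meets the line $t=bs$ at a point of no greater value. The minimum on that line is $k(b,\tau_0)$. ∎

**Part (a).** For small $h>0$, put $a=\tau_0-h$ and $b=\tau_0-\alpha h$. Let $\phi$ correspond to $a$ as in (9). It belongs to the support of the prior when $h$ is small.

Let $s$ attain $k(b,a)$. For any kernel $T$, apply (1) with
$$P=\mathcal N(aR,1)T,\qquad P'=\mathcal N(sbR,s^2)T,\qquad Q=\mathcal N(\tau_0R,1).$$
Data processing gives $\mathbb E\,\mathrm{KL}(P'\|P)\le k(b,a)$. Moreover, $P'$ is the image of $\mathcal N(bR,1)$ under a kernel that does not depend on $R$, so Lemma A.3 applies to it. Hence
$$\Delta^1_\alpha(\phi)\ge k(b,\tau_0)-q\,k(b,a).$$

If $b$ and $b'$ are both $\tau_0+O(h)$, expansion about $s=1$ gives $k(b,b')=(b-b')^2/(2+A)+O(h^3)$. Since $\alpha^2-q\beta^2=\alpha$, we obtain
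$$\Delta^1_\alpha(\phi)\ge\frac{\alpha h^2}{2+A}+O(h^3),\qquad qK(\phi)=qAh^2+O(h^3).$$
The inequality $\alpha/(2+A)>qA$ is equivalent to $(1+A)^2<\alpha$. So Theorem 3.1 applies for small $h$.

**Part (b).** Write $h=a-\hat\tau$, and use (14) with $s=1-\hat\tau h/(2+\hat A)$ on the support of the prior. Uniformly for $\hat A$ near $A$,
$$g_{\hat\tau}(a,s)=\frac{\alpha h^2}{2+\hat A}+O(|h|^3),\qquad\frac q2\psi(x)=q\hat Ah^2+O(|h|^3).$$
Now $\alpha/(2+A)<qA$. So (12) holds on $|\tau-\tau_0|\le\delta$ for sufficiently small $\delta$ and $\epsilon$, and Lemma A.2 applies. ∎

### A.7 Proof of Theorem 4.5

At $\phi=(\mu_0,0)$, equations (2) and (9) give $\Delta^L_\alpha(\phi)\ge A\delta_L/2$ and $qK(\phi)=q\psi(A)/2$. The first assertion follows from Theorem 3.1.

For the second, let $c_1,\dots,c_L$ attain $\delta_L$, and assign group $j$ to a point $c_{l(j)}$ nearest to $r_j$. Use the $L$ parameterizations
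$$u_j=\frac{\theta_j-\mu-w(\bar y-\mu)}{\sqrt w}-a\,c_{l(j)},$$
for which $P_{\phi,j}=\mathcal N\{a(r_j-c_{l(j)}),1\}$. By the strong law and the Lipschitz continuity of $r\mapsto\min_l|r-c_l|$,
$$\hat\delta:=\frac1J\sum_j(r_j-c_{l(j)})^2\to\delta_L.$$
By (10), the left side of (12) satisfies
$$\frac\alpha2(a-\hat\tau)^2\hat\delta\le\frac{\beta\hat\delta\hat A}{\psi(\hat A)}\cdot\frac q2\psi(x).$$
The first factor on the right converges to $\beta\delta_LA/\psi(A)<1$. Lemma A.2 completes the proof. ∎
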